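# Zero-Knowledge Teachers: Hardness of Optimizing Mean Field Neural Networks in the Student-Teacher Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

General convergence guarantees for two-layer mean field networks, such as that of particle dual averaging, are exponential in the inverse regularization strength $1/\lambda$. We show that a student-teacher assumption does not remove this dependence, for any algorithm. Let the inputs be standard Gaussian in $\mathbb R^d$, and let the labels come from a teacher in the student's own model, plus small noise. Fitting a student of *unrestricted width* to error $d^{-5}$ is NP-hard under randomized reductions, both for bias-free ReLU networks with nonnegative output weights and for mean field tanh networks. Under the randomized exponential time hypothesis, minimizing the regularized objective takes time $\exp(\lambda^{-c})$ for some $c>0$. Under the same hypothesis, fitting takes superpolynomial time for every non-affine Lipschitz activation, even if the student has signed weights, arbitrary activations, and a norm larger than the teacher's by any polylogarithmic factor. The same teachers are learned in polynomial time by a fixed polynomial kernel. We also obtain a statistical-computational gap for Gaussian ReLU teachers from $\mathrm{NP}\ne\mathrm{RP}$ alone. The proofs construct a teacher whose neurons encode a satisfying assignment, but whose function can be computed to high accuracy without that assignment.

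## 1 Introduction

A wide two-layer network is described by the distribution of its neurons, and a convex loss is a convex functional of that distribution (Mei et al., 2018; Chizat and Bach, 2018). This *mean field* description allows features to be learned, unlike the *kernel* description (Jacot et al., 2018). However, convexity in an infinite-dimensional variable does not by itself give an efficient algorithm.

Nitanda, Wu and Suzuki (2021) asked whether the mean field regime admits guarantees comparable to those of the kernel regime. Their particle dual averaging (PDA) method minimizes an entropy-regularized risk to accuracy $\epsilon$ with $\tilde O(\epsilon^{-3})$ steps and $\tilde O(\epsilon^{-2})$ particles. The hidden constants are exponential in the inverse entropy weight $1/\lambda_2$, and an accurate fit requires $\lambda_2$ to be small. They expected this factor to be unavoidable for Langevin methods in general, and suggested that a student-teacher assumption might remove it.

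Under cryptographic assumptions, some teachers cannot be learned efficiently by any method (Li et al., 2025). For the others there is reason for optimism. The classical NP-hardness results for training use adversarial inputs or narrow students. Moreover, ReLU teachers with $k$ neurons and positive output weights were recently shown to be learnable from Gaussian inputs in time $\mathrm{poly}(d,k,1/\epsilon)$ (Zheng, 2026; Diakonikolas et al., 2026). Every mean field teacher is within $\epsilon$ of a teacher with $O(\epsilon^{-2})$ neurons, which leads to the following question.

> *If the labels come from a mean field teacher on Gaussian inputs, and the teacher's function is easy to learn, can a sufficiently wide student be trained in polynomial time?*

We show that it cannot, under standard worst-case hypotheses. The learner may know the target function almost exactly and still be unable to find neurons that represent it.

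### 1.1 Contributions

- **NP-hardness at every student width.** Fitting a student from the teacher's own model is NP-hard for positive ReLU networks and for mean field tanh networks (Theorem 1).
- **The exponential factor is necessary.** Under the randomized exponential time hypothesis, every algorithm for the PDA objective needs time $\exp(\lambda_2^{-c})$ on some Gaussian student-teacher problems (Corollary 1).
- **Larger students do not restore polynomial time.** Under the same hypothesis, hardness persists for every non-affine Lipschitz teacher activation, against arbitrary sums of ridge functions of norm up to $\exp((\log d)^{1/25})$ (Theorem 2).
- **Two separations.** A kernel method learns the hard teachers in polynomial time (Proposition 3). For positive ReLU teachers of width $k$, efficient fitting needs more than $k$ samples, although the statistical sample complexity does not depend on $k$ (Corollary 2).

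### 1.2 Related Literature

**Mean field optimization.** PDA was followed by convergence rates for mean field Langevin dynamics (Nitanda et al., 2022; Chizat, 2022), with the same kind of exponential constant. Mousavi-Hosseini et al. (2025) studied this dynamics for multi-index teachers. A poor log-Sobolev constant obstructs only particular dynamics, whereas our bounds apply to all algorithms.

**Worst-case hardness of training.** Training is NP-hard at fixed width (Blum and Rivest, 1992; Manurangsi and Reichman, 2018). Hardness results for convex formulations of unbounded width appear in Bach (2017) and Wang and Pilanci (2023). These results place the hard instance in the input points. Tensor nuclear norms and quantum separability are also NP-hard (Friedland and Lim, 2018; Gurvits, 2003). Section 3 explains why this does not directly give a student-teacher lower bound.

**Gaussian inputs.** Statistical query and cryptographic lower bounds (Diakonikolas et al., 2020; Daniely and Vardi, 2021; Li et al., 2025) hide the target *function*. They allow arbitrary hypotheses, but they do not apply to targets that a kernel can learn. For positive ReLU teachers, a line of work including Diakonikolas et al. (2020) and Diakonikolas and Kane (2024) led to the polynomial algorithms cited above. We show that the dependence on $k$ cannot be removed when the output must be a positive network.

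Sample-time tradeoffs from worst-case assumptions are known for sparse regression with ill-conditioned designs (Zhang et al., 2014) and for specially constructed concept classes (Blanc et al., 2025). To our knowledge, ours is the first NP-hardness result that combines Gaussian inputs, a realizable target and unrestricted student width.

**Sources of the technique.** Locally checkable encodings whose small views reveal nothing go back to Dwork et al. (1992), Kilian et al. (1997) and Ishai et al. (2003). Our version uses the parity constraints of Tseitin (1968). Broadbent and Grilo (2020) used local simulation to prove hardness of a quantum marginal problem. Tensor-product witnesses and their amplification are due to Aaronson et al. (2009) and Harrow and Montanaro (2013). We combine these ideas so that an entire training sample can be simulated.

### 1.3 Notations

For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the standard Gaussian measure. For vectors, matrices and tensors they are Euclidean. For a univariate function $\psi$, let
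$$c_j(\psi)=\mathbb E[\psi(z)\mathrm{He}_j(z)]/\sqrt{j!},\qquad z\sim\mathcal N(0,1).$$
The symmetric Hermite tensor $H_j(x)$ is defined by $\langle H_j(x),u^{\otimes j}\rangle=\mathrm{He}_j(u^\top x)/\sqrt{j!}$ for unit $u$. The letters $c,C$ denote positive constants whose values may change.

## 2 Problem Setting

### 2.1 Mean Field Teachers and Students

A *teacher* with activation $\sigma$ is a probability measure $\mu$ on the unit sphere. It generates independent examples
$$x\sim\mathcal N(0,I_d),\qquad y=f_\mu(x)+\nu\zeta,\qquad f_\mu(x)=\mathbb E_{u\sim\mu}[\sigma(u^\top x)],$$
where $\zeta\sim\mathcal N(0,1)$ is independent of $x$ and $0<\nu\le1$. A *student* is a finite sum
$$\hat f(x)=\sum_{r=1}^M\psi_r(u_r^\top x),\qquad \|u_r\|=1.\tag{1}$$
The learner chooses the width $M$. We say that it *fits* a teacher to error $\epsilon$ if, with probability at least $2/3$, it returns an admissible student with $\|\hat f-f_\mu\|\le\epsilon$.

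We consider three models.

- **(M1) Positive ReLU.** Here $\sigma(z)=\max(z,0)$. The student is $\sum_r a_r\sigma(w_r^\top x)$ with arbitrary $a_r\ge0$ and $w_r\in\mathbb R^d$.
- **(M2) Mean field tanh.** Here $\sigma(z)=\tanh(d^8z)$. The student is $\frac1M\sum_r\tanh(w_r^\top x+b_r)$ with arbitrary $w_r,b_r$.
- **(M3) General ridge networks.** Here $\sigma$ is a fixed Lipschitz, non-affine, polynomial-time computable function. The student is any sum (1) with
$$\sum_r\|\psi_r-c_0(\psi_r)\|\le B_d:=\exp\big((\log d)^{1/25}\big).\tag{2}$$

**Remark.** In each model the teacher is a mixture of admissible neurons. The student in (M2) is the one used in the experiments of Nitanda et al. (2021).

The left side of (2) is $O(1)$ for the teacher, and at most $1$ for any average of ridge neurons bounded by $1$. For $\sum_r a_r\tilde\sigma(w_r^\top x+b_r)$ with $1$-Lipschitz $\tilde\sigma$, the Gaussian Poincaré inequality bounds it by the weight decay penalty $\frac12\sum_r(a_r^2+\|w_r\|^2)$.

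### 2.2 Regularized Risk Minimization

For $\theta=(w,b)$ and a density $q$ on $\mathbb R^{d+1}$, let $h_q(x)=\mathbb E_q[\tanh(w^\top x+b)]$. With the squared loss, the PDA objective is
$$\mathcal L(q)=\tfrac12\mathbb E[(h_q(x)-y)^2]+\lambda_1\mathbb E_q[\|\theta\|^2]+\lambda_2\mathbb E_q[\log q].\tag{3}$$
An algorithm *solves (3) to accuracy $\epsilon$* if, with probability at least $2/3$, it returns a student $\hat f$ of the form in (M2) such that
$$\|\hat f-h_q\|^2\le\epsilon\quad\text{for some }q\text{ with}\quad\mathcal L(q)\le\inf\mathcal L+\epsilon .$$
Drawing $O(1/\epsilon)$ independent particles from an $\epsilon$-optimal density meets this requirement.

### 2.3 Complexity Hypotheses

Learners are randomized Turing machines that read real numbers bit by bit. We use two standard hypotheses. The first is $\mathrm{NP}\ne\mathrm{RP}$. The second is the *randomized exponential time hypothesis* (rETH): no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $N$ clauses in time $2^{o(N)}$. Counting clauses rather than variables is justified by the sparsification lemma (Impagliazzo et al., 2001).

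## 3 Proposed Reduction

The degree-$m$ Hermite component of $f_\mu$ carries the moment tensor $\mathbb E_\mu[u^{\otimes m}]$, so it is tempting to reduce from a hard tensor problem. The difficulty is that the reduction must generate labels, and these depend on moments of *every* order. The higher moments may reveal the solution, and the algorithms for finite-width teachers exploit exactly this. We therefore need teachers for which all moments visible to the learner can be computed without a solution.

### 3.1 Zero-Knowledge Teachers

**Proposition 1 (Zero-knowledge teachers).** *Given a 3-CNF formula $\mathcal F$ with $N$ clauses and integers $t\ge m\ge3$, one can compute a dimension $d\ge N$, symmetric tensors $T_0,\dots,T_t$, and a form $p(u)=\langle P,u^{\otimes m}\rangle$ with $P$ symmetric and $\|P\|\le d^{m/4}$. The computation takes time $d^{O(t^2)}$, and the following hold.*

*(a) If $\mathcal F$ is satisfiable, there is a finitely supported probability measure $\mu$ on the unit sphere such that $p=1$ on its support and, for $0\le j\le t$,*
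$$\mathbb E_\mu[u^{\otimes j}]=T_j,\qquad \mathbb E_{\mu\otimes\mu}\big[|u^\top u'|^j\big]\le d^{-j/4}.$$

*(b) If $\mathcal F$ is unsatisfiable, then $|p(u)|\le\beta$ for every unit vector $u$.*

*For large $N$, either of the following parameter regimes can be chosen:*

- **(I)** *$d\le(Nt)^C$ for an absolute constant $C$, and $\beta=1-d^{-3}$;*
- **(II)** *$t$ is fixed, $\log d=o(N)$, and $\beta=B_d^{-2}$.*

The bound on $\|P\|$, as a power of $d$, does not depend on $t$. We can therefore fix the target accuracy first and choose $t$ after seeing the learner's running time.

### 3.2 From Learners to Satisfiability Algorithms

> **Algorithm 1: Deciding satisfiability with a learner**
>
> **Input:** a formula $\mathcal F$, orders $t\ge m$, and a learner that uses $n$ examples.
>
> 1. Compute $d,T_0,\dots,T_t$ and $p$ as in Proposition 1.
> 2. Form the polynomial $f_t=\sum_{j\le t}c_j(\sigma)\langle T_j,H_j\rangle$.
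> 3. Run the learner, up to its time bound, on $n$ independent examples $(x,f_t(x)+\nu\zeta)$.
> 4. Accept if some direction $u_r$ of the returned student has $|p(u_r)|>\beta$.

**Proposition 2.** *Algorithm 1 never accepts an unsatisfiable formula. If $\mathcal F$ is satisfiable, let $\mu$ be as in Proposition 1, and let $\mu'$ be any probability measure on its support.*

*(i) The total variation distance between the simulated sample and a sample from the teacher $\mu'$ is at most*
$$\frac{\sqrt n}{2\nu}\Big(\|f_{\mu'}-f_\mu\|+\|\sigma\|\,d^{-t/8}\Big).$$

*(ii) Every student with $\|\hat f-f_{\mu'}\|\le\epsilon$ satisfies*
$$\max_r|p(u_r)|\cdot\sum_r|c_m(\psi_r)|\ \ge\ |c_m(\sigma)|-\epsilon\,d^{m/4}.\tag{4}$$

The width $M$ does not appear in (4), which is why overparameterization does not help.

## 4 Complexity Analysis

All proofs are in the appendix. A learner can add noise to its labels, so a lower bound at small noise also holds at larger noise.

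### 4.1 Students in the Teacher's Model

**Theorem 1 (Hardness at every width).** *Consider (M1) or (M2), and let $\epsilon=d^{-5}$.*

*(i) Fix an integer $\alpha\ge0$ and let $\nu=d^{-\alpha}$. If a polynomial-time learner fits every teacher to error $\epsilon$, then $\mathrm{NP}=\mathrm{RP}$.*

*(ii) Under rETH, there is $c>0$ such that no learner running in time $\exp(d^c)$ fits every teacher to error $\epsilon$, even when $\nu=\exp(-d^c)$.*

**Corollary 1 (Vanishing regularization).** *Assume rETH, and let $\lambda_1=\lambda_2=\lambda=d^{-27}$ and $\nu=d^{-\alpha}$ for a fixed integer $\alpha\ge0$. There is $c>0$ such that no algorithm solves (3) to accuracy $\lambda$ in time $\exp(\lambda^{-c})$ for all teachers in (M2). For teachers with $\sigma=\tanh$, no algorithm does so in polynomial time.*

Thus some power of $1/\lambda_2$ must remain in the exponent. This applies to PDA with any inner sampler, to its accelerated variants, and to methods unrelated to Langevin dynamics.

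### 4.2 Students with Larger Norm

Theorem 1 uses teachers on or near the boundary of the student's class. The next result shows that hardness persists far inside it.

**Theorem 2 (Robust hardness).** *Assume rETH and consider (M3). Fix $m\ge3$ with $c_m(\sigma)\ne0$, fix an integer $\alpha\ge0$, and let $\nu=d^{-\alpha}$. No polynomial-time learner fits every teacher to error $d^{-m}$.*

Such an $m$ always exists, because a Lipschitz polynomial is affine. The theorem covers ReLU, tanh, sigmoid, softplus and GELU teachers with unit-norm weights. The student may choose a different activation for each neuron.

### 4.3 Kernel Methods and Sample Complexity

The proofs use only the teachers of Proposition 1, and $t$ may be taken larger than any prescribed constant. These teachers are easy to learn.

**Proposition 3 (Kernel methods succeed).** *Fix $j\le t$, and let $\mathcal K_j$ be the reproducing kernel of the polynomials of degree at most $j$ in Gaussian $L^2$. In each of (M1)–(M3), for every teacher of Proposition 1,*
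$$\mathbb E\Big\|\frac1n\sum_{i=1}^ny_i\mathcal K_j(x_i,\cdot)-f_\mu\Big\|^2\le\|\sigma\|^2d^{-j/4}+O(d^j/n).$$

Degree $41$ reaches the accuracy of Theorem 1 in polynomial time, and degree $8m+1$ reaches that of Theorem 2. In particular, some restriction on the form of the hypothesis is necessary in both theorems.

**Corollary 2 (Statistical-computational gap).** *Consider (M1) with $\nu=1$ and $\epsilon=d^{-5}$. Restrict to teachers with at most $k=d^\alpha$ neurons, for a fixed integer $\alpha\ge32$.*

*(i) With unlimited computation, $d^{32}$ examples suffice for large $d$.*

*(ii) Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner succeeds with at most $k$ examples.*

With $\mathrm{poly}(k)$ examples, the algorithm of Zheng (2026) fits these teachers using polynomially many arithmetic operations. So the problem is statistically solvable but NP-hard throughout $d^{32}\le n\le k$, and becomes tractable at a larger polynomial sample size.

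## CONCLUSION

Realizability, Gaussian inputs and unlimited width do not together make mean field optimization tractable, even when the target function is easy to learn. A polynomial rate under vanishing regularization must use further structure in the teacher.

Our results concern worst-case teachers, inverse polynomial accuracy and nonzero label noise. We have not determined the optimal power of $1/\lambda$ in Corollary 1. It also remains open whether Theorem 2 follows from $\mathrm{NP}\ne\mathrm{RP}$, and whether $B_d$ can be raised to a small power of $d$.

## References

- Aaronson, S., Beigi, S., Drucker, A., Fefferman, B., and Shor, P. (2009). The power of unentanglement. *Theory of Computing*, 5.
- Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18.
- Blanc, G., Koch, C., Strassle, C., and Tan, L.-Y. (2025). Computational-statistical tradeoffs from NP-hardness. *FOCS*.
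- Blum, A. and Rivest, R. (1992). Training a 3-node neural network is NP-complete. *Neural Networks*, 5.
- Broadbent, A. and Grilo, A. (2020). QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. *FOCS*.
- Chizat, L. (2022). Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*.
- Chizat, L. and Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*.
- Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *COLT*.
- Diakonikolas, I., Diakonikolas, J., Wang, P., and Zarifis, N. (2026). Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
- Diakonikolas, I. and Kane, D. (2024). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
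- Diakonikolas, I., Kane, D., Kontonis, V., and Zarifis, N. (2020). Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. *COLT*.
- Dinur, I. (2007). The PCP theorem by gap amplification. *JACM*, 54.
- Dwork, C., Feige, U., Kilian, J., Naor, M., and Safra, M. (1992). Low communication 2-prover zero-knowledge proofs for NP. *CRYPTO*.
- Friedland, S. and Lim, L.-H. (2018). Nuclear norm of higher-order tensors. *Mathematics of Computation*, 87.
- Gurvits, L. (2003). Classical deterministic complexity of Edmonds' problem and quantum entanglement. *STOC*.
- Gurvits, L. and Barnum, H. (2002). Largest separable balls around the maximally mixed bipartite quantum state. *Physical Review A*, 66.
- Harrow, A. and Montanaro, A. (2013). Testing product states, quantum Merlin-Arthur games and tensor optimization. *JACM*, 60.
- Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *JCSS*, 63.
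- Ishai, Y., Sahai, A., and Wagner, D. (2003). Private circuits: securing hardware against probing attacks. *CRYPTO*.
- Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- Kilian, J., Petrank, E., and Tardos, G. (1997). Probabilistically checkable proofs with zero knowledge. *STOC*.
- Li, S., Zadik, I., and Zampetakis, M. (2025). On the hardness of learning one hidden layer neural networks. *ALT*.
- Manurangsi, P. and Reichman, D. (2018). The computational complexity of training ReLU(s). arXiv:1810.04207.
- Mei, S., Montanari, A., and Nguyen, P.-M. (2018). A mean field view of the landscape of two-layer neural networks. *PNAS*, 115.
- Mousavi-Hosseini, A., Wu, D., and Erdogdu, M. (2025). Learning multi-index models with neural networks via mean-field Langevin dynamics. *ICLR*.
- Nitanda, A., Wu, D., and Suzuki, T. (2021). Particle dual averaging: optimization of mean field neural network with global convergence rate analysis. *NeurIPS*. arXiv:2012.15477.
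- Nitanda, A., Wu, D., and Suzuki, T. (2022). Convex analysis of the mean field Langevin dynamics. *AISTATS*.
- Papadimitriou, C. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *JCSS*, 43.
- Tseitin, G. (1968). On the complexity of derivation in propositional calculus. *Studies in Constructive Mathematics and Mathematical Logic, Part II*.
- Wang, Y. and Pilanci, M. (2023). Polynomial-time solutions for ReLU network training: a complexity classification via Max-Cut and zonotopes. arXiv:2311.10972.
- Zhang, Y., Wainwright, M., and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.
- Zheng, Z. (2026). Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

---

# MISSING PROOFS

## A Preliminaries

### A.1 Hermite Expansion

The map $P\mapsto\langle P,H_j\rangle$ is an isometry from symmetric tensors into Gaussian $L^2$, and its ranges for different $j$ are orthogonal. For unit $u$,
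$$\psi(u^\top x)=\sum_{j\ge0}c_j(\psi)\langle u^{\otimes j},H_j(x)\rangle.\tag{5}$$

### A.2 Gap Satisfiability

We use the quasilinear PCP theorem together with degree reduction.

**Theorem A (Dinur, 2007; Papadimitriou and Yannakakis, 1991).** *There are constants $\Delta,\delta_0>0$ and a polynomial-time map from 3-CNF formulas $\mathcal F$ with $N$ clauses to 3-CNF formulas $\mathcal F'$ with $N'\le N\,\mathrm{polylog}\,N$ clauses, such that:*

- *each variable of $\mathcal F'$ occurs in at most $\Delta$ clauses;*
- *if $\mathcal F$ is satisfiable, so is $\mathcal F'$;*
- *otherwise, every assignment violates at least $\delta_0N'$ clauses of $\mathcal F'$.*

By taking disjoint copies and repeating literals, we may assume that $N'\ge N$ and that each clause has exactly three literals.

### A.3 Separable Operators

An operator on a tensor product of two complex Euclidean spaces is *separable* if it equals $\sum_iX_i\otimes Y_i$ with $X_i,Y_i\succeq0$. Averages of separable operators are separable. So are tensor products, after grouping the first factors together and the second factors together. The projector onto the symmetric subspace of $\mathbb C^L\otimes\mathbb C^L$ is separable, since it is proportional to $\int\phi\phi^*\otimes\phi\phi^*\,d\phi$ over the unit sphere.

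**Theorem B (Gurvits and Barnum, 2002).** *If $Z$ is a Hermitian operator on $\mathbb C^L\otimes\mathbb C^L$ with Frobenius norm at most $1$, then $I+Z$ is separable.*

Let $\mathcal V=(\mathbb C^L)^{\otimes G}$, and call its $G$ factors *registers*. Let $\Pi$ be the orthogonal projector on $\mathcal V\otimes\mathcal V$ that symmetrizes register $g$ of the first copy with register $g$ of the second, for every $g$.

**Theorem C (Product test; Harrow and Montanaro, 2013).** *There is an absolute constant $C$ such that, for all $L,G$ and every unit $v\in\mathcal V$, some product of unit vectors $\Phi=\phi_1\otimes\dots\otimes\phi_G$ satisfies*
$$1-|\langle v,\Phi\rangle|^2\le C\,\|(I-\Pi)(v\otimes v)\|^2 .$$

For $W\succeq0$, let $\mathrm{val}(W)$ be the maximum of $\langle v\otimes v',W(v\otimes v')\rangle$ over complex unit vectors $v,v'$. The next lemma is also from Harrow and Montanaro (2013).

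**Lemma A.** *If $W$ is separable and $W'\succeq0$, then $\mathrm{val}(W\otimes W')\le\mathrm{val}(W)\,\mathrm{val}(W')$.*

*Proof.* Write $W=\sum_iX_i\otimes Y_i$. For unit $v,v'$, define the positive semidefinite partial traces
$$\rho_i=\mathrm{tr}_1[(X_i\otimes I)vv^*],\qquad \rho_i'=\mathrm{tr}_1[(Y_i\otimes I)v'v'^*].$$
The value of $W\otimes W'$ at $v\otimes v'$ is
$$\sum_i\mathrm{tr}[W'(\rho_i\otimes\rho_i')]\le\mathrm{val}(W')\sum_i\mathrm{tr}\rho_i\;\mathrm{tr}\rho_i'.$$
The last sum equals $\mathrm{tr}[W(\mathrm{tr}_2vv^*\otimes\mathrm{tr}_2v'v'^*)]$, which is at most $\mathrm{val}(W)$. ∎

## B Proof of Main Results

### B.1 Encoding of the Formula

Apply Theorem A, and set $\tau=14t$ and $K=4\Delta\tau^2+1$. Arithmetic on bits is over $\mathbb F_2$.

**Shares.** Write each variable of $\mathcal F'$ as a sum of $K$ bits, called its *shares*. Each clause holds its own copy of the shares of its variables.

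The negation of the $j$-th literal of a clause is $\sum_{i=1}^Ks_{j,i}$. Here $s_{j,i}$ are the shares of its variable, with the first one complemented if the literal is positive. The clause is satisfied exactly when
$$\sum_{i_1,i_2,i_3}s_{1,i_1}s_{2,i_2}s_{3,i_3}=0.\tag{6}$$

**Grids.** Give each clause a $K^2\times K^2$ grid graph. Assign the $K^3$ terms of (6) to distinct vertices. The *charge* $\chi_a$ of a vertex $a$ is its term, or zero if it has none. Place a bit $\xi_e$ on each edge, and impose
$$\sum_{e\ni a}\xi_e=\chi_a\qquad\text{for every vertex }a.\tag{7}$$
Each of these constraints involves at most seven bits.

On any connected graph, a system of the form (7) is solvable if and only if the total charge is zero. Necessity follows by summing the equations. For sufficiency, solve along a spanning tree, starting from the leaves. Hence (7) is solvable if and only if (6) holds.

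**Blocks.** Fix $1\le\ell\le N'$ and partition the clauses into $G=\lceil N'/\ell\rceil$ blocks of at most $\ell$ clauses. Let $L_0=128K^4\ell$ and $L=L_0^2$. Block $g$ has a vector $z_g\in\{\pm1\}^L$ with the following coordinates:

- a constant coordinate $z_{g,0}=z_{g,\emptyset}=1$;
- a coordinate $z_{g,I}=(-1)^{\text{sum of the bits in }I}$ for each nonempty set $I$ of bits contained in one constraint (7) of the block;
- *padding* coordinates, which fill the remaining positions.

At most $L_0$ coordinates are of the first two kinds.

**Equations.** We impose four families of quadratic equations.

- **(E1)** $z_{g,i}^2=z_{g,0}^2$ for each $i\ne0$.
- **(E2)** $z_{g,I}z_{g,I'}=z_{g,0}z_{g,I\triangle I'}$ for nonempty subsets $I,I'$ of the bits of one constraint.
- **(E3)** $z_{g,0}\sum_I(-1)^{\sum_{i\in I}\omega_i}z_{g,I}=0$ for each assignment $\omega$ that violates a constraint. The sum is over all subsets of that constraint's bits.
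- **(E4)** $z_{g,i}z_{g',0}=z_{g,0}z_{g',i'}$ whenever $i,i'$ represent two clauses' copies of the same share.

Given (E2), the sum in (E3) is nonzero exactly when the bits equal $\omega$. So (E2) and (E3) together express (7).

Every equation has the form $z_g^\top Az_{g'}=0$, where $A$ is a nonzero integer matrix with $\sum_{i,i'}|A_{ii'}|\le128$. We call $g$ its *left* block and $g'$ its *right* block; they may coincide. A block takes part in $L+O(L_0)\le2L$ equations when $N$ is large.

**Honest distribution.** Suppose $\mathcal F'$ is satisfiable, and fix a satisfying assignment. Independently for each variable, draw uniform shares with the correct sum, and copy them to its clauses. Then draw an independent uniform solution of (7) for each clause, and independent uniform signs for the padding. The resulting vectors $z_1,\dots,z_G$ satisfy every equation.

### B.2 Auxiliary Lemmas

**Lemma B (Simulation).** *Select at most $2t$ coordinates from each block. Their joint law under the honest distribution does not depend on the satisfying assignment. It can be computed from $\mathcal F'$ in time $2^{O(Gt^2)}\mathrm{poly}(N,L)$.*

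*Proof.* The padding is independent of everything else. The other selected coordinates of a block depend on at most $\tau$ bits, which we call *seen*.

Consider a clause with $\tau'\le\tau$ seen bits, and delete its seen edges from its grid. At most $\tau'$ rows and at most $\tau'$ columns lose an edge. Since $K^2>\tau$, intact rows and intact columns both exist, and their union lies in one component. Call the other components *small*. Each of their vertices lies in a damaged row and a damaged column, so they contain at most $\tau'^2$ vertices in total.

Condition on all shares. An assignment of the seen edges extends to a solution of (7) if and only if, for every component, the sum over edges leaving it equals its total charge. The number of extensions is the same for all such assignments. These conditions sum to $0=0$, so the condition for the large component is redundant. Hence the seen edges are uniform on the solutions of the conditions for the small components, independently across clauses.

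Call a share *relevant* if some copy of it is seen or occurs in a charge in a small component. The clause above accounts for at most $\tau'+3\tau'^2\le4\tau'^2$ relevant shares. Each variable therefore has at most $4\Delta\tau^2<K$ relevant shares. It follows that all relevant shares are independent uniform bits, whatever the assignment.

This describes the joint law without reference to the assignment. There are at most $4G\tau^2$ relevant shares and $G\tau$ seen edges, so enumeration gives the time bound. ∎

Now let $\phi_1,\dots,\phi_G\in\mathbb C^L$ be arbitrary unit vectors. We say that an equation is *violated* if $|\phi_g^\top A\phi_{g'}|>1/(1000L)$.

**Lemma C (Rounding).** *If $\mathcal F$ is unsatisfiable, there are at least $\delta_0G/(16L)$ violated equations no two of which share a block.*

*Proof.* Call a block *clean* if it takes part in no violated equation.

In a clean block, (E1) and $\|\phi_g\|=1$ give $|\phi_{g,0}|^2\ge1/(2L)$. Hence $\rho_g=\phi_g/\phi_{g,0}$ satisfies $|\rho_{g,i}^2-1|\le1/500$ for every $i$. One of $|\rho_{g,i}\pm1|$ is at least $1$, so $\rho_{g,i}$ is within $1/500$ of a sign $z_{g,i}$. Also $z_{g,0}=1$.

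For an equation whose blocks are both clean,
$$|z_g^\top Az_{g'}|\le|\rho_g^\top A\rho_{g'}|+\frac{3\cdot128}{500}\le\frac{385}{500}<1.$$
The left side is an integer, so it is zero. By (E2) and (E3), each clause in a clean block is satisfied by the sums of its copies of the shares. By (E4), these local assignments agree. Thus one assignment satisfies all clauses in clean blocks.

By Theorem A, at least $\delta_0N'/\ell\ge\delta_0G/2$ blocks are not clean, so at least $\delta_0G/4$ equations are violated. Each shares a block with at most $4L$ equations, itself included. A greedy choice proves the claim. ∎

We next turn the equations into an operator on $\mathcal V\otimes\mathcal V$. Independently, each block picks one uniform equation of which it is the left block, and one of which it is the right block. An equation is *active* if it is picked in both roles. This has probability at least $1/(4L^2)$.

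For an active equation, view $A/\|A\|$ as a unit vector $\bar A\in\mathbb R^L\otimes\mathbb R^L$. Apply the projector $I-\bar A\bar A^\top$ to register $g$ of the first copy of $\mathcal V$ and register $g'$ of the second. Different active equations act on disjoint registers. Let $Q$ be the expectation of the product of these projectors, and set
$$W_1=\tfrac12(\Pi+Q).$$

The matrix $W_1$ is rational and satisfies $0\preceq W_1\preceq I$. It is separable by Section A.3. It fixes $v\otimes v$ for every honest vector $v=\bigotimes_g(z_g/\sqrt L)$.

**Lemma D (Soundness).** *If $\mathcal F$ is unsatisfiable, then $\mathrm{val}(W_1)\le1-c\min\{1,G/L^5\}$ for an absolute constant $c>0$.*

*Proof.* First consider a product $\Phi=\bigotimes_g\phi_g$ of unit vectors. The equations given by Lemma C are active independently, and $\|A\|\le128$. Therefore
$$
\begin{aligned}
\langle\Phi\otimes\Phi,Q(\Phi\otimes\Phi)\rangle
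&=\mathbb E\prod_{\text{active}}\Big(1-\frac{|\phi_g^\top A\phi_{g'}|^2}{\|A\|^2}\Big)\\
&\le(1-cL^{-4})^{\delta_0G/(16L)}\le\exp(-c'G/L^5).
\end{aligned}\tag{8}
$$

Now let $v\otimes v'$ attain $\mathrm{val}(W_1)=1-\eta$. Then
$$\|(I-\Pi)(v\otimes v')\|^2\le2\eta,\qquad\|(I-Q)^{1/2}(v\otimes v')\|^2\le2\eta.\tag{9}$$
Every vector in the range of $\Pi$ is invariant under exchanging the two copies. Hence
$$2-2|\langle v,v'\rangle|^2=\|v\otimes v'-v'\otimes v\|^2\le8\eta.$$
After changing the phase of $v'$, we have $\|v-v'\|=O(\sqrt\eta)$, and so $\|(I-\Pi)(v\otimes v)\|=O(\sqrt\eta)$.

Theorem C now gives a product $\Phi$ with $\|v-\Phi\|=O(\sqrt\eta)$. By the second bound in (9), $\|(I-Q)^{1/2}(\Phi\otimes\Phi)\|^2=O(\eta)$. Comparing with (8) gives $1-\exp(-c'G/L^5)=O(\eta)$. ∎

### B.3 Construction of the Teacher

*Proof of Proposition 1.* For an integer $J\ge1$, let $D=L^{GJ}$ and $d=D^2$. Identify $\mathbb R^d$ with $\mathbb R^D\otimes\mathbb R^D$, and also with the $D\times D$ matrices. Let $W=W_1^{\otimes J}$, with the first copies grouped together and the second copies grouped together. Let $Su$ be the symmetric part of the matrix $Wu$, and define
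$$p(u)=\mathrm{tr}\big[(Su)^m\big].$$

The multilinear form $\mathrm{tr}(U_1\cdots U_m)$ has $D^m$ coefficients equal to one, and the rest are zero. The map $S$ is a contraction, and symmetrizing a tensor does not increase its norm. Hence $\|P\|\le D^{m/2}=d^{m/4}$.

**The satisfiable case.** Let $v\in\mathbb R^D$ be the tensor product of $J$ independent honest vectors, and let $\mu$ be the law of $u=v\otimes v$. Then $Wu=u$, so $Su=vv^\top$ and $p(u)=1$.

An entry of $u^{\otimes j}$ is $D^{-j}$ times a product of $2j$ coordinates from each block of each repetition. For $j\le t$, Lemma B computes its expectation. We define $T_j$ by this computation, whether or not $\mathcal F$ is satisfiable. It is always well defined, because the conditions for the small components can be solved by placing any excess charge in the large component.

Computing $Q$ requires enumerating at most $(2L)^{2G}\le d^2$ choices. Since $d\ge\max\{2^G,L\}$, and $d\ge N$ for the parameters chosen below, the total time is $d^{O(t^2)}$.

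For two independent draws, each block satisfies $|z_g^\top z_g'|\le\sqrt L+|Z_g|$, where $Z_g$ is the contribution of the padding. Each $Z_g$ is a sum of at most $L$ independent signs, so $(\mathbb EZ_g^{2j})^{1/(2j)}\le\sqrt{2jL}$. These sums are independent across blocks and repetitions. For $1\le j\le t$, using $6t\le\sqrt L$, we obtain
$$\mathbb E|u^\top u'|^j=\mathbb E(v^\top v')^{2j}\le\Big(\frac{(1+\sqrt{2j})^2}{L}\Big)^{jGJ}\le L^{-jGJ/2}=d^{-j/4}.$$

**The unsatisfiable case.** For unit $u$, take maxima over real unit vectors $v$. Since $W^2\preceq W$,
$$\|Su\|_{\rm op}=\max_v|\langle v\otimes v,Wu\rangle|\le\max_v\|W(v\otimes v)\|\le\mathrm{val}(W)^{1/2}.$$
Also $|p(u)|\le\|Su\|_{\rm op}^{m-2}\|Su\|^2\le\|Su\|_{\rm op}$. Lemmas A and D give
$$|p(u)|\le\big(1-c\min\{1,G/L^5\}\big)^{J/2}.\tag{10}$$

**Regime (I).** Take $\ell=N'$ and $J=1$. Then $G=1$ and $N\le d=L^2\le(Nt)^C$. For large $N$, the right side of (10) is at most $1-L^{-6}=1-d^{-3}$.

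**Regime (II).** Take $\ell=\lceil N^{1/12}\rceil$ and $J=\lceil N^{1/24}\rceil$. For fixed $t$ we have $L=O(N^{1/6})$ and $G\ge N^{11/12}/2$. Thus $G\ge L^5$ and $d\ge N$ for large $N$. Moreover,
$$\log d=2GJ\log L\le N^{23/24}\,\mathrm{polylog}\,N=o(N).$$
The right side of (10) is at most $e^{-cJ}\le\exp(-c(\log d)^{1/24})$, which is at most $B_d^{-2}$ for large $N$. ∎

### B.4 Lower Bounds

*Proof of Proposition 2.* The first assertion is Proposition 1(b).

In the satisfiable case, let $f_j$ be the projection of $f_\mu$ onto the polynomials of degree at most $j\le t$. For $j=t$ this is the polynomial in Algorithm 1. By (5) and the identity $\|\mathbb Eu^{\otimes i}\|^2=\mathbb E(u^\top u')^i$,
$$\|f_\mu-f_j\|^2=\sum_{i>j}c_i(\sigma)^2\,\mathbb E(u^\top u')^i\le\|\sigma\|^2d^{-j/4}.\tag{11}$$
The KL divergence between the true and simulated samples is $n\|f_{\mu'}-f_t\|^2/(2\nu^2)$. Pinsker's inequality proves (i).

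For (ii), let $\Gamma=\langle P,H_m\rangle$, so that $\|\Gamma\|\le d^{m/4}$. By (5),
$$\langle f_{\mu'},\Gamma\rangle=c_m(\sigma),\qquad\langle\hat f,\Gamma\rangle=\sum_rc_m(\psi_r)\,p(u_r).$$
These two numbers differ by at most $\epsilon d^{m/4}$. ∎

**Finite precision.** The tensors $T_j$ and $P$ are rational. Quadrature computes each $c_j(\sigma)$ to error $d^{-t}$ in time $d^{O(t)}$, which changes $f_t$ by $o(d^{-t/8})$. A learner with time bound $\mathcal T$ reads at most $\mathcal T$ bits. These can be generated with total variation error $o(1)$ in time $\mathrm{poly}(\mathcal T,d^t,\log(1/\nu))$. In regime (II) we use a rational threshold in $[\beta,2\beta]$.

*Proof of Theorem 1.* Use regime (I) and $\mu'=\mu$. We first show that any admissible student with error at most $\epsilon=d^{-5}$ makes Algorithm 1 accept.

In (M1), take $m=4$, for which $c_4(\sigma)=-1/\sqrt{48\pi}$. By homogeneity, write $\hat f=\sum_ra_r\sigma(u_r^\top x)$ with $a_r\ge0$ and unit $u_r$. Comparing the means of $\hat f$ and $f_\mu$ gives $\sum_ra_r\le1+\sqrt{2\pi}\,\epsilon$. So (4) yields $\max_r|p(u_r)|\ge1-O(d^{-4})$.

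In (M2), take $m=3$ and $\kappa=1/\sqrt{3\pi}$. For $\psi(z)=\tanh(sz+b)$, integration by parts gives
$$|c_3(\psi)|=\frac1{\sqrt{12\pi}}\Big|\int\psi'(z)(z^2-1)e^{-z^2/2}\,dz\Big|\le\kappa,$$
because $\int|\psi'|\le2$ and $|z^2-1|e^{-z^2/2}\le1$. Thus every student has $\sum_r|c_3(\psi_r)|\le\kappa$. On the other hand, $|c_3(\mathrm{sign})|=\kappa$ and $\|\tanh(s\,\cdot)-\mathrm{sign}\|\le s^{-1/2}$ for $s>0$. Hence $|c_3(\sigma)|\ge\kappa-d^{-4}$, and (4) again yields $\max_r|p(u_r)|\ge1-O(d^{-4})$.

In both models this exceeds $\beta=1-d^{-3}$ for large $d$.

(i) Suppose the learner runs in time $d^{C_1}$. Choose a constant $t\ge m$ with $t>8\alpha+4C_1$. The total variation distance in Proposition 2 is then $o(1)$. Algorithm 1 runs in time $\mathrm{poly}(N)$, accepts satisfiable formulas with probability at least $2/3-o(1)$, and accepts no others. Hence $\mathrm{NP}=\mathrm{RP}$.

(ii) Take $t=\lceil N^{1/3}\rceil$. Since $d=N^{O(1)}$, there is $c>0$ with $d^c\le t$. Then $n\le e^t$ and $1/\nu\le e^t$, so the total variation distance is at most $e^{3t/2}d^{-t/8}=o(1)$. Algorithm 1 takes time $d^{O(t^2)}=2^{o(N)}$, contradicting rETH. ∎

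*Proof of Theorem 2.* Use regime (II), with $t$ chosen as in part (i) of the previous proof. By (2), $\sum_r|c_m(\psi_r)|\le B_d$. For a student with error at most $d^{-m}$, inequality (4) gives
$$\max_r|p(u_r)|\ge\frac{|c_m(\sigma)|-d^{-3m/4}}{B_d}>2B_d^{-2}=2\beta$$
for large $d$. Algorithm 1 therefore decides satisfiability with one-sided bounded error in time $d^{O(1)}=2^{o(N)}$, contradicting rETH. ∎

### B.5 Remaining Proofs

*Proof of Corollary 1.* Write $\sigma(z)=\tanh(sz)$ with $s\in\{d^8,1\}$. Let $q^\circ$ be the law of $(su,0)+\sqrt\lambda\,Z$, where $u\sim\mu$ and $Z\sim\mathcal N(0,I_{d+1})$ are independent. Then
$$\|h_{q^\circ}-f_\mu\|^2\le\lambda(d+1),\qquad \mathbb E_{q^\circ}\|\theta\|^2=s^2+\lambda(d+1),\qquad q^\circ\le(2\pi\lambda)^{-(d+1)/2}.$$
By nonnegativity of the KL divergence from $\mathcal N(0,I/2)$, every $q$ satisfies $\mathbb E_q\|\theta\|^2+\mathbb E_q\log q\ge-\frac{d+1}2\log\pi$. So $\mathcal L(q)\le\mathcal L(q^\circ)+\lambda$ implies
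$$\|h_q-f_\mu\|^2=O\big(\lambda(s^2+d\log d)\big)=O(d^{-11}).$$
A solver for (3) therefore fits the teacher to error $d^{-5}$ for large $d$.

For $s=d^8$, apply Theorem 1(ii) with $d=\lambda^{-1/27}$. For $s=1$, apply Theorem 2 with $m=3$. This choice of $m$ is valid because $\sqrt6\,c_3(\tanh)=\mathrm{Cov}(\mathrm{sech}^2z,z^2)<0$. ∎

*Proof of Proposition 3.* Expand $\mathcal K_j$ in the $O(d^j)$ orthonormal product Hermite polynomials of degree at most $j$. The estimator has mean $f_j$, and (11) bounds its bias. The label $y$ and each basis polynomial have fourth moments bounded independently of $d$. Each estimated coefficient therefore has variance $O(1/n)$. ∎

*Proof of Corollary 2.* (i) Sample $O(\epsilon^{-2})$ neurons from the teacher and round them to an $\epsilon/8$-net of the sphere. This shows that the teacher is within $\epsilon/4$ of a fixed family of $\exp(O(d\epsilon^{-2}\log(1/\epsilon)))$ admissible students. Their squared losses are uniformly sub-exponential. By Bernstein's inequality and a union bound, least squares over this family succeeds with $O(d\epsilon^{-6}\log(1/\epsilon))=O(d^{31}\log d)$ examples.

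(ii) Use regime (I) with $m=4$ and a constant $t>4\alpha$. The empirical measure $\mu'$ of $k$ independent draws from $\mu$ satisfies $\mathbb E\|f_{\mu'}-f_\mu\|^2\le1/(2k)$. Fix a realization that meets this bound. It is a teacher with at most $k$ neurons.

For $n\le k$, Proposition 2 bounds the total variation distance by $2^{-3/2}+o(1)$. As in Theorem 1, Algorithm 1 accepts satisfiable formulas with probability at least $2/3-2^{-3/2}-o(1)>1/4$, and accepts no others. Repetition gives $\mathrm{NP}=\mathrm{RP}$. ∎

# ADDITIONAL RESULTS AND DISCUSSIONS

## C Beyond Neural Networks

The same teachers give hardness for another optimization problem over distributions: fitting a well-specified Gaussian mixture with any number of components.

**Corollary A.** *Suppose a polynomial-time algorithm, given samples from $\mu*\mathcal N(0,I_d)$ for any $\mu$ on the unit sphere, returns a finitely supported probability measure $\hat\mu$ on the unit ball such that, with probability at least $2/3$,*
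$$\mathrm{TV}\big(\hat\mu*\mathcal N(0,I_d),\ \mu*\mathcal N(0,I_d)\big)\le d^{-8}.$$
*Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Use regime (I) with $m=3$. For $\|a\|\le1$, the density of $\mathcal N(a,I_d)$ relative to $\mathcal N(0,I_d)$ is $\sum_j\langle a^{\otimes j},H_j\rangle/\sqrt{j!}$, which has norm at most $\sqrt e$. In particular, the true mixture has relative density $f_\mu$ with $\sigma(z)=e^{z-1/2}$.

Clip $f_t$ to $[0,d^t]$. In the satisfiable case, (11) shows that the result is within $\sqrt e\,d^{-t/8}+e\,d^{-t}$ of $f_\mu$ in $L^1$. For a large constant $t$, rejection sampling with a polynomial time limit thus simulates the algorithm's sample with total variation error $o(1)$.

Let $\hat f$ be the relative density of a successful output, and let $\Gamma=\langle P,H_3\rangle$. By Cauchy–Schwarz and Gaussian hypercontractivity,
$$\Big|1-\int p\,d\hat\mu\Big|=\sqrt6\,|\langle\Gamma,f_\mu-\hat f\rangle|\le\sqrt6\,\|f_\mu-\hat f\|_{L^1}^{1/2}\,\mathbb E\big[\Gamma^2(f_\mu+\hat f)\big]^{1/2}=O(d^{-13/4}).$$
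So some atom $a$ of $\hat\mu$ has $p(a)>1-d^{-3}$. When $\mathcal F$ is unsatisfiable, Proposition 1(b) and homogeneity show that the unit ball contains no such point. Testing the atoms therefore decides satisfiability with one-sided error. ∎
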